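# PATHWISE OPTIMALITY IN DYNAMIC ALLOCATION AMONG IDENTICAL MARKOV PROJECTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider dynamic allocation in continuous time among independent copies of a real-valued Markov (Hunt) process, with a bounded, continuous reward rate that increases with the state. Call a strategy *dominant* if it can be coupled with any competitor so as to have earned at least as much, at all times and for all such rewards simultaneously. If the process has no upward jumps and immediately exceeds every starting point, then any strategy that is optimal for one discount rate and one strictly increasing reward is dominant. For Lévy projects, dominant strategies exist from all initial states if and only if the process has no upward jumps or is a subordinator. For stochastically monotone processes, jumps allowed, the discount-optimal strategies still maximize expected reward over every finite horizon. Two nondegenerate, nonexplosive diffusions with continuous coefficients admit dominant strategies from all initial states only if their generators coincide.

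*AMS subject classifications.* Primary 93E20, 60E15; secondary 60G51, 60J60.

*Key words and phrases.* Multiarmed bandit, Gittins index, finite horizon, coupling, occupation measure, Lévy process, arcsine law.

**1. Introduction.** A decision-maker divides a unit of effort among $d$ independent projects, each of which evolves, and pays, only while it is engaged. El Karoui and Karatzas (1994) end their treatment of this problem with two Brownian projects that share an increasing reward function. They observe (Remark 9.3) that the optimal strategy involves neither that function nor the discount rate. We ask whether this reflects a stronger property: *can one strategy be ahead of any competitor at all times and for all increasing rewards, with probability one, and for which projects does this happen?* Optimality at every discount rate does not settle the matter. It compares only Laplace transforms of expected rewards, so it does not even give optimality over a finite horizon.

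The *discounted* problem was solved by Gittins and Jones (1974) in discrete time; see also Whittle (1980). The continuous-time theory is due to Karatzas (1984), Mandelbaum (1987), El Karoui and Karatzas (1994, 1997), Kaspi and Mandelbaum (1998) and Bank and Küchler (2007). Lévy projects were treated by Kaspi and Mandelbaum (1995). For identical projects with suitable monotonicity, the index increases with the state, so that one engages the highest project; see, for instance, Banks and Sundaram (1992) and Krishnamurthy (2015).

Much less is known for *other criteria*. Geometric discounting is essentially necessary for a general index theorem [Berry and Fristedt (1985), Chapter 6]. Myopic play is optimal over finite horizons in the Bayesian models of Feldman (1962) and Rodman (1978), and Chen, Lin and Zhang (2022) showed that it is stochastically optimal in Feldman's two-armed Bernoulli model. Dumitriu, Tetali and Winkler (2003) and Simchi, Kochman and Sabag (2026) minimize expected times to reach a target. The closest work in continuous time is that of Jacka, Warren and Windridge (2011), who stochastically minimize the time needed to find the majority verdict of three identical diffusions. These results concern one real-valued criterion at a time, whereas ours compare entire occupation processes.

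Call a strategy a *Gittins strategy* if it is optimal for at least one discount rate and one bounded, continuous, strictly increasing reward. Our results are the following.

1. For identical stochastically monotone projects, every Gittins strategy maximizes expected reward over every finite horizon (Theorem 4.2).
2. For identical projects that have no upward jumps and immediately exceed every starting point, every Gittins strategy is dominant (Theorem 5.2). Monotonicity is not assumed here.
3. For identical Lévy projects, dominant strategies exist from all initial states exactly when there are no upward jumps or the paths are nondecreasing (Theorem 6.1).
4. For two nondegenerate, nonexplosive diffusions with continuous coefficients and a common strictly increasing reward, the phenomenon of Remark 9.3 occurs from all initial states only if the dynamics are identical (Theorem 7.1).

The first result rests on a finite-horizon form of Whittle's (1980) formula, built from the restarted chain of Katehakis and Veinott (1987). For the second we attach the randomness to *states* instead of projects. This is the stack construction of Diaconis and Fulton (1991), and we use it through the least action argument familiar from sandpiles [see Fey, Levine and Peres (2010)]. The third exploits the fact that all "write-off" policies retire at the same time [El Karoui and Karatzas (1994), (6.6)]. For the fourth we show that the indices at two discount rates determine a diffusion.

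Section 2 contains the definitions, and Section 3 reduces the problem to a sequence of discrete ones. Sections 4–7 present the four results in the order above. Section 8 derives an arcsine-type bound for Brownian projects. Proofs are deferred to the Appendix.

**2. The allocation problem and two notions of optimality.** Let $X$ be a Hunt process with infinite lifetime and Borel transition function $(P_t)$ on an open interval $\mathcal X\subseteq\mathbb R$. Thus $X$ is strong Markov and quasi-left-continuous, with right-continuous paths that have left limits in $\mathcal X$. Write $\mathbf P_y$ for its law when started at $y$.

The projects $X_1,\dots,X_d$, $d\ge2$, are independent copies of $X$ started at $x_1,\dots,x_d$, with augmented natural filtrations $\mathscr F_i(\cdot)$. Put $\mathscr F(r)=\bigvee_i\mathscr F_i(r_i)$ for $r\in[0,\infty)^d$. As in Mandelbaum (1987), a *strategy* is a continuous, nondecreasing process $T=(T_1,\dots,T_d)$ with $T(0)=0$ and

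$$\sum_i T_i(t)=t,\qquad \{T(t)\le r\}\in\mathscr F(r)\quad\text{for all }t,r.\tag{2.1}$$

Its *occupation process* is the family of measures

$$\Lambda^T_t(A)=\sum_{i=1}^d\int_0^{T_i(t)}1_A(X_i(s))\,ds,\qquad t\ge0 .$$

Let $\mathscr H$ be the class of bounded, continuous, nondecreasing functions on $\mathcal X$. For a reward rate $\eta\in\mathscr H$, the reward collected by time $t$ is $\Lambda_t^T(\eta)=\int\eta\,d\Lambda^T_t$. The expected discounted reward is

$$J_{\alpha,\eta}(T)=E\int_0^\infty e^{-\alpha t}\,d\Lambda^T_t(\eta)=E\int_0^\infty\alpha e^{-\alpha t}\Lambda^T_t(\eta)\,dt .$$

A *Gittins strategy* is one that maximizes $J_{\alpha,\eta}$ for some $\alpha>0$ and some strictly increasing $\eta\in\mathscr H$. Maximizers exist for every such pair and every initial state, by the index theorem [El Karoui and Karatzas (1994, 1997), Kaspi and Mandelbaum (1998)].

Let $\bar{\mathcal X}$ be $\mathcal X$ with its endpoints adjoined. Let $\mathscr K$ be the set of nondecreasing families $\lambda=(\lambda_t)_{t\geq 0}$ of measures on $\bar{\mathcal X}$ with $\lambda_t(\bar{\mathcal X})=t$. With the topology of weak convergence at each $t$, this set is convex, compact and metrizable. Define a closed partial order on it by

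$$\lambda\preceq\lambda'\iff\lambda_t(\eta)\le\lambda'_t(\eta)\quad\text{for all }t\ge0,\ \eta\in\mathscr H .$$

Equivalently, by every date $\lambda'$ has spent at least as much time as $\lambda$ above every level. For random elements of $\mathscr K$, write $\Lambda\preceq_{\rm st}\Lambda'$ if their laws have a coupling under which $\preceq$ holds almost surely.

2.1. DEFINITION. A strategy $I$ is *uniformly optimal* if $E\Lambda^T\preceq E\Lambda^I$ for every strategy $T$. It is *dominant* if $\Lambda^T\preceq_{\rm st}\Lambda^I$ for every strategy $T$.

2.2. REMARK. A uniformly optimal strategy maximizes expected reward for every finite horizon, and hence for every nonincreasing, integrable discount function. A dominant strategy maximizes each of these total rewards *stochastically*, so it is optimal for every increasing utility. It also stochastically minimizes the time needed to earn a given amount, and it minimizes each ruin probability $P[\inf_t\Lambda_t(\eta)<-c]$.

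**3. Block strategies.** Let $S>0$ be a stopping time of $X$. Applying it repeatedly along the path of $X_i$ gives times $0=S_{i,0}\le S_{i,1}\le\cdots$, which we assume tend to infinity and which may equal $\infty$. They cut the path into *pieces*. For $n\in\mathbb Z_+^d$ put

$$S(n)=(S_{1,n_1},\dots,S_{d,n_d}),\qquad\mathscr G(n)=\bigvee_i\mathscr F_i(S_{i,n_i}).$$

A *block strategy* runs whole pieces, one after another. Having reached $S(n)$, it selects the next project in a $\mathscr G(n)$-measurable way. It satisfies (2.1), because $A\cap\{S(n)\le r\}\in\mathscr F(r)$ for $A\in\mathscr G(n)$. By independence and the strong Markov property, the conditional law of the next piece, given the past, depends only on its initial state.

The *greedy* block strategy $\Gamma$ always selects a project whose state is highest, with ties broken by label. The *rounded* occupation process $\hat\Lambda^T$ is defined like $\Lambda^T$, with $X_i(s)$ replaced by the initial state of the piece that contains $s$. Let $\Delta(t)$ be the greatest length of a piece that starts at some $S_{i,k}\le t$.

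The first lemma is a version of the approximation of Walsh (1981) and Mandelbaum (1987).

3.1. LEMMA. *For every strategy $T$ there is a block strategy $T'$ such that $|T_i'(t)-T_i(t)|\le d\,\Delta(t)$ for all $i$ and $t$.*

The second spares us any analysis of how a Gittins strategy behaves at ties.

3.2. LEMMA. *Consider a sequence of such cuttings, with greedy strategies $\Gamma_N$, such that $\Delta_N(t)\to0$ a.s. for each $t$.*

(a) *Suppose $E\hat\Lambda^{T'}\preceq E\hat\Lambda^{\Gamma_N}$ for every $N$ and every block strategy $T'$ of the $N$th cutting. Then every Gittins strategy is uniformly optimal.*

(b) *Suppose $\hat\Lambda^{T'}\preceq_{\rm st}\hat\Lambda^{\Gamma_N}$ for all such $N$ and $T'$. Then every Gittins strategy $I$ is dominant, and $\Lambda^{\Gamma_N}\to\Lambda^I$ in law.*

**4. Monotone projects and finite horizons.** Consider first $d$ chains in discrete time with a common transition kernel $Q$, and fix $\eta\in\mathscr H$. Let $Q_i$ denote $Q$ acting on the $i$th coordinate. The expected reward from $n$ greedy steps satisfies

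$$W_0=0,\qquad W_n(x)=\eta(x_l)+Q_lW_{n-1}(x)\quad\text{whenever }x_l=\max_jx_j .\tag{4.1}$$

By induction $W_n$ is symmetric, so the choice of $l$ is immaterial. Define

$$u_0(y;z)=\eta(y\vee z),\qquad u_{m+1}(y;z)=\int Q(y\vee z,dy')\,u_m(y';z).$$

This is the expected reward at step $m$ of a single chain that is put back at $z$ whenever it is below $z$.

4.1. PROPOSITION. *Fix $i$ and play greedily among the other $d-1$ chains. Let $L_k$ be the highest of their states after $k$ steps, and put $Z_k=\min_{0\le l\le k}L_l$. Then*

$$W_n(x)=\sum_{k=0}^{n-1}E\,u_{n-1-k}(x_i;Z_k).\tag{4.2}$$

As in Whittle's formula, the dependence on $x_i$ is carried by a one-project quantity, and the other projects enter only through a lower envelope.

Recall that $X$ is *stochastically monotone* if each $P_t$ maps bounded nondecreasing functions to nondecreasing functions. All Lévy processes and all one-dimensional diffusions have this property.

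4.2. THEOREM. *If $X$ is stochastically monotone, then for every $d\geq2$ and every initial state, every Gittins strategy is uniformly optimal.*

**5. Projects without upward jumps.** We begin with a deterministic model. Finitely many particles occupy sites of $\mathbb Z$. Each site $k$ carries an infinite stack of pieces. Each piece has a duration in $(0,\infty]$ and, if that duration is finite, a destination that is *at most* $k+1$.

A *schedule* repeatedly selects an occupied site, runs the first unused piece of its stack, and then moves one particle from that site to the destination. The *greedy* schedule always selects the highest occupied site. We consider only schedules that complete finitely many pieces in each bounded time interval.

5.1. LEMMA. *Let $\ell_t(k)$ be the time in $[0,t]$ that a schedule spends on pieces from stack $k$. Let $\ell^*_t(k)$ be the same quantity for the greedy schedule, with the same stacks and initial particles. Then*

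$$\sum_{l>k}\ell_t(l)\le\sum_{l>k}\ell^*_t(l)\qquad\text{for all }t\ge0,\ k\in\mathbb Z .$$

The competing schedule may even know the contents of all the stacks. Combining this lemma with Lemma 3.2 gives the following result.

5.2. THEOREM. *Suppose that $X$ has no upward jumps and that*

$$\mathbf P_y\big[\inf\{s:X(s)>y\}=0\big]=1\qquad\text{for every }y\in\mathcal X.\tag{5.1}$$

*Then for every $d\geq2$ and every initial state, every Gittins strategy is dominant.*

5.3. REMARK. The theorem covers all regular, nonexplosive diffusions on an open interval. It also allows the size and rate of downward jumps to depend on the state in any way compatible with (5.1). In particular, high projects may be far more likely to collapse than low ones.

**6. A necessary and sufficient condition for Lévy projects.** By Theorem 4.2, uniform optimality holds for all Lévy projects. Dominance is more restrictive.

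6.1. THEOREM. *Let $X$ be a real Lévy process and let $d\ge2$. The following are equivalent:*

(i) *for every initial state there is a dominant strategy;*

(ii) *for every initial state, every Gittins strategy is dominant;*

(iii) *either $X$ has no upward jumps, or $X$ is a subordinator.*

The obstruction arises as follows. Fix a floor $a$. All strategies that bring every project below $a$, before spending any time there, finish at the same time and with the same occupation measure. A dominating coupling must therefore preserve this measure, so domination must also hold conditionally on it. We then condition on an event that favors an early upward jump of the *lower* project.

To state this precisely, take $a<x<z<b$ and put

$$\sigma_i=\inf\{s:X_i(s)<a\},\qquad\kappa_i=\inf\{s:X_i(s)>b\}.$$

Let $\nu_i$ be the occupation measure of $X_i$ on $[0,\sigma_i]$. For a Borel set $B$ of finite measures, put $D_B=\{\sigma_1+\sigma_2<\infty,\ \nu_1+\nu_2\in B\}$.

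6.2. LEMMA. *Let $X$ be a Lévy process, and suppose there is a dominant strategy from $(z,x,a-1,\dots,a-1)$. Then, as $t\downarrow0$ and uniformly in $B$,*

$$P[\kappa_2<t\wedge\sigma_2,\ D_B]\le P[\kappa_1<t\wedge\sigma_1,\ D_B]+o(t).\tag{6.1}$$

We do not have a necessary and sufficient condition for general Markov projects.

**7. Diffusions with different dynamics.** In this section only, the projects may have different laws. Let $X_1,X_2$ be independent, nonexplosive diffusions on $\mathbb R$ with generators $a_if''+b_if'$, where $a_i>0$ and $b_i$ are continuous. Fix a positive, strictly increasing $\eta\in\mathscr H$.

By Karatzas (1984) [see also El Karoui and Karatzas (1994), (3.19)], the Gittins index of such a project is the nondecreasing function

$$\mu=r-g\,r'/g'.\tag{7.1}$$

Here $r(y)=\mathbf E_y\int_0^\infty e^{-\alpha s}\eta(X(s))\,ds$. The positive function $g$ is such that, for $w<y$, the ratio $g(y)/g(w)$ is the Laplace transform at $\alpha$ of the passage time from $y$ to $w$. Write $\mu_{i,\alpha}$ for the index of project $i$ at rate $\alpha$.

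7.1. THEOREM. *The following are equivalent:*

(i) *$a_1=a_2$ and $b_1=b_2$;*

(ii) *for every initial state there is a dominant strategy;*

(iii) *for every initial state, some strategy maximizes $J_{\alpha,\eta}$ for all $\alpha>0$;*

(iv) *$\mu_{1,\alpha}\equiv\mu_{2,\alpha}$ for two distinct values of $\alpha$.*

7.2. REMARK. One rate would not suffice in (iv). With constant coefficients, the index depends on $(a,b)$ only through the positive root of $a\gamma^2+b\gamma=\alpha$ [El Karoui and Karatzas (1994), (3.22)].

**8. An arcsine-type bound in the Brownian case.** Let the projects be $d$ standard Brownian motions started at $0$. For a further standard Brownian motion $B$, put

$$Y(t)=B(t)-\Big(1-\frac1d\Big)\min_{s\le t}B(s).$$

8.1. COROLLARY. *The occupation process of every Gittins strategy has the same law as that of $Y$. Consequently, the greatest expected reward over $[0,t]$ is $E\int_0^t\eta(Y(s))\,ds$ for every $\eta\in\mathscr H$. Moreover, for every strategy $T$ and every $t>0$, the fraction $\Lambda_t^T((-\infty,0])/t$ is stochastically at least a $\mathrm{Beta}(\frac12,\frac d2)$ variable. Gittins strategies attain this law.*

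Thus every strategy spends, on average, at least a fraction $1/(d+1)$ of any period $[0,t]$ on projects at or below their starting point. For $d=2$, the value $1/3$ agrees with formula (9.15) of El Karoui and Karatzas (1994).

## APPENDIX

**Proofs.**

PROOF OF LEMMA 3.1. On the event that $S(n)$ is finite, let $\theta(n)$ be the first time at which $T_i(t)=S_{i,n_i}$ for some $i$. Let $i(n)$ be the smallest such $i$. With strict inequalities between vectors read in every coordinate, we have $\{t<\theta(n)\}=\{T(t)<S(n)\}$ and

$$\{T(t)<r,\ t<\theta(n)\}=\bigcup_{q\in\mathbb Q_+^d,\ q<r}\{T(t)\le q\}\cap\{q<S(n)\}.$$

This event lies in $\mathscr G(n)$, because $A\cap\{q<S(n)\}\in\mathscr G(n)$ for $A\in\mathscr F(q)$. By continuity of $T$, the variables $\theta(n)$, $T(\theta(n))$ and $i(n)$ are $\mathscr G(n)$-measurable. Let $T'$ select project $i(n)$ at $S(n)$.

Suppose that at time $t$ the strategy $T'$ is running the piece selected at $S(n)$, and write $\theta=\theta(n)$. Then $T(\theta)\le S(n)\le T'(t)$, and the first inequality is an equality in coordinate $i(n)$. If $n_j\ge1$, project $j$ was last selected at some $n'\le n$, so that

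$$T_j(\theta)\ge T_j(\theta(n'))=S_{j,n_j-1}.$$

Hence $0\le T_j'(t)-T_j(\theta)\le\Delta(t)$ for every $j$. Summing gives $0\le t-\theta\le d\Delta(t)$. Both $T_j(t)$ and $T_j'(t)$ lie between $T_j(\theta)$ and $T_j(\theta)+t-\theta$, which proves the claim. □

PROOF OF LEMMA 3.2. The rounded paths $\hat X_i$ converge to $X_i$ at every continuity point. For $\eta\in\mathscr H$ we therefore have, uniformly over strategies,

$$|\hat\Lambda^T_t(\eta)-\Lambda^T_t(\eta)|\le\sum_i\int_0^t|\eta(\hat X_i(s))-\eta(X_i(s))|\,ds\longrightarrow0\quad\text{a.s.}\tag{A.1}$$

The span of $\mathscr H$ is dense in $C(\bar{\mathcal X})$. So for each $T$, Lemma 3.1 gives block strategies $T^N$ with $\hat\Lambda^{T^N}\to\Lambda^T$ a.s.

Let $I$ maximize $J_{\alpha,\eta}$, with $\eta$ strictly increasing, and put

$$\Psi(\lambda)=\int_0^\infty\alpha e^{-\alpha t}\lambda_t(\eta)\,dt .$$

This functional is continuous and affine on $\mathscr K$. It is also strictly increasing. Indeed, if $\lambda\preceq\lambda'$ and $\Psi(\lambda)=\Psi(\lambda')$, continuity in $t$ gives $\lambda_t(\eta)=\lambda_t'(\eta)$ for all $t$. Stochastically ordered measures of equal mass that give a strictly increasing function the same integral are equal.

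By compactness, every subsequence of $\hat\Lambda^{\Gamma_N}$ has a further subsequence that converges in law, say to $\Lambda^*$. Since each $\Gamma_N$ is a strategy, (A.1) gives

$$E\Psi(\Lambda^*)\le E\Psi(\Lambda^I).\tag{A.2}$$

In case (a), passing to the limit gives $E\Lambda^T\preceq E\Lambda^*$ for every $T$. Taking $T=I$ and using (A.2), we obtain $E\Lambda^I=E\Lambda^*$. Thus $I$ is uniformly optimal.

In case (b), the ordered couplings have a weak limit point, which is again ordered because $\preceq$ is closed. Hence $\Lambda^T\preceq_{\rm st}\Lambda^*$ for every $T$. For $T=I$, (A.2) forces the two coupled processes to be equal a.s. So every limit point $\Lambda^*$ has the law of $\Lambda^I$, and both assertions follow. □

PROOF OF PROPOSITION 4.1. Put $v_m(z)=u_m(z;z)$, so that $u_m(y;z)=v_m(z)$ for $y\le z$. Let $(\xi_k)$ be a $Q$-chain started at $z$, and let $\tau=\min\{k\ge1:\xi_k\le z\}$. The Markov property gives

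$$v_m(z)=E[\eta(\xi_m);\,m<\tau]+E[v_{m-\tau}(z);\,\tau\le m].$$

Summing over $m<n$ and rearranging, we get

$$E\sum_{0\le k<\tau\wedge n}v_{n-1-k}(z)=E\sum_{0\le k<\tau\wedge n}\eta(\xi_k).\tag{A.3}$$

Next cut $[1,\tau)$ at the epochs $k_0=1$ and $k_{r+1}=\min\{k>k_r:\xi_k\le\xi_{k_r}\}$. If $k_r<\tau$, then $k_{r+1}\le\tau$. Apply (A.3) at each $k_r<\tau\wedge n$, with initial state $\xi_{k_r}$ and horizon $n-k_r$. Adding the results gives

$$E\sum_{1\le k<\tau\wedge n}v_{n-1-k}\Big(\min_{1\le l\le k}\xi_l\Big)=E\sum_{1\le k<\tau\wedge n}\eta(\xi_k).\tag{A.4}$$

Let $F_n(x)$ be the right-hand side of (4.2). Since $F_0=0$, it suffices to verify the recursion (4.1) for $F$, for one maximal coordinate of each $x$.

If $x_i$ is maximal, then $x_i\ge Z_k$ for all $k$. The term $k=n-1$ of $F_n(x)$ equals $\eta(x_i)$, and the remaining terms add up to $Q_iF_{n-1}(x)$.

Otherwise let $x_l=z>x_i$ be maximal, and put $Z_k'=\min_{1\le m\le k}L_m$. Then

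$$Q_lF_{n-1}(x)=\sum_{k=1}^{n-1}E\,u_{n-1-k}(x_i;Z_k').$$

Greedy play stays with chain $l$ until its first return $\tau$ to $(-\infty,z]$. For $k\ge\tau$ we have $Z_k=Z_k'$. For $1\le k<\tau$ we have $Z_k=z$, while $Z'_k>z$ is the minimum of chain $l$ over steps $1,\dots,k$. Hence $F_n(x)-Q_lF_{n-1}(x)$ is the left-hand side of (A.3) minus that of (A.4). This difference is $\eta(z)$. □

PROOF OF THEOREM 4.2. Cut the paths at multiples of $\delta=1/N$, and take $Q=P_\delta$. By induction, each $u_m(\cdot\,;z)$ is nondecreasing. Therefore

$$u_0(y;z)\ge\eta(y),\qquad u_{m+1}(y;z)\ge\int Q(y,dy')\,u_m(y';z).$$

Inserting these inequalities in (4.2) gives

$$W_n(x)\ge\eta(x_i)+Q_iW_{n-1}(x)\qquad\text{for every }i.$$

By iteration, every block strategy $T'$ satisfies

$$E\hat\Lambda^{T'}_{n\delta}(\eta)\le\delta W_n(x)=E\hat\Lambda^{\Gamma_N}_{n\delta}(\eta).$$

Rounded rewards are linear in $t$ between multiples of $\delta$, so the inequality holds at all times. Now apply Lemma 3.2(a). □

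PROOF OF LEMMA 5.1. We first show that

$$\ell_t^*(k)>\ell_t(k)\quad\Longrightarrow\quad\ell_t^*(l)\ge\ell_t(l)\ \text{ for all }l>k.\tag{A.5}$$

Let $n$ be the number of pieces from stack $k$ that the competing schedule has completed by time $t$. Their total duration is less than $\ell_t^*(k)$. So the greedy schedule began piece $n+1$ of that stack at some time $t_0<t$. Let $v(l)$ be the number of pieces from stack $l$ that it had completed by $t_0$. Then $v(k)=n$, and at $t_0$ it had no particle above $k$.

Suppose that, before $t$, the competitor begins piece $v(l)+1$ of some stack $l>k$. Consider the first such moment, and let $w(\cdot)$ count its completed pieces at that moment. Then $w(l)=v(l)$ and $w(m)\le v(m)$ for all $m\ge k$.

The number of particles at $l$ is the initial number, plus arrivals, minus departures. Arrivals can come only from stacks $m\ge l-1\ge k$. Thus the competitor has had no more arrivals at $l$ than the greedy schedule had by $t_0$, and equally many departures. Site $l$ is therefore empty, a contradiction. It follows that $\ell_t(l)\le\ell_{t_0}^*(l)\le\ell^*_t(l)$ for all $l>k$, which proves (A.5).

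Now fix $k$. If $\ell^*_t(m)>\ell_t(m)$ for some $m\le k$, the lemma follows from (A.5). Otherwise $\sum_{m\le k}\ell_t^*(m)\le\sum_{m\le k}\ell_t(m)$, and it follows because both totals equal $t$. □

PROOF OF THEOREM 5.2. *The cuttings.* Choose an increasing grid $(y_k)_{k\in\mathbb Z}$ in $\mathcal X$ that tends to both endpoints, contains $x_1,\dots,x_d$, and has gaps at most $1/N$. Let $S$ be the first time that $X$ is at a grid point other than $X(0)$. Its iterates tend to infinity, because the paths have left limits in $\mathcal X$.

A path without upward jumps takes all intermediate values when it rises. Hence a finite piece that starts at $y_k$ ends at some $y_l$ with $l\le k+1$.

By (5.1) and the Markov property at rational times, almost surely every time interval contains times $s<s'$ with $X_i(s)<X_i(s')$. For all large $N$, the path visits two different grid points during $[s,s']$, so some piece ends in that interval. Hence $\Delta_N(t)\to0$ a.s.

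*The coupling.* Fix $N$ and a block strategy $T'$. Let $\pi_k$ be the law of a piece started at $y_k$. Let $\omega_{k,j}$ be the $j$th piece that $T'$ runs from $y_k$. If there is no such piece, use an independent extra sample from $\pi_k$.

We claim that the $\omega_{k,j}$ are independent, with laws $\pi_k$. Take bounded measurable functions $f_{k,j}$, all but finitely many equal to $1$. Form the product of the $f_{k,j}(\omega_{k,j})$, replacing a factor by $\int f_{k,j}\,d\pi_k$ unless its piece is among the first $m$ that $T'$ runs. This product is a bounded martingale in $m$. Letting $m\to\infty$ gives

$$E\prod f_{k,j}(\omega_{k,j})=\prod\int f_{k,j}\,d\pi_k ,$$

which proves the claim.

On these stacks, $T'$ is a schedule. The greedy schedule on the same stacks uses, at each step, a fresh piece from the highest occupied site. Its sequence of pieces therefore has the same law as that of $\Gamma_N$. Lemma 5.1 now gives $\hat\Lambda^{T'}\preceq_{\rm st}\hat\Lambda^{\Gamma_N}$, and Lemma 3.2(b) applies. □

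In the next two proofs $\Pi$ is the Lévy measure, and we use two standard facts. First, for each $r>0$ there is a constant $K(r)$ such that

$$\mathbf P_0\Big[\sup_{s\le t}|X(s)|\ge r\Big]\le K(r)\,t .\tag{A.6}$$

This follows by removing the large jumps and applying Doob's inequality. Second, a Lévy process that has no upward jumps and does not have monotone paths satisfies (5.1) [Bertoin (1996), Theorem VII.1].

PROOF OF LEMMA 6.2. Let $I$ be dominant. For $\lambda\in\mathscr K$ put

$$\rho(\lambda)=\sup\{t:\lambda_t([-\infty,a))=0\}.$$

This functional is nondecreasing for $\preceq$. By right-continuity of the paths, $\Lambda^T_t((-\infty,a))=0$ exactly when $T_i(t)\le\sigma_i$ for all $i$. Also $\sigma_i=0$ for $i\ge3$. Hence $\rho(\Lambda^T)\le\sigma_1+\sigma_2$ for every strategy $T$.

From now on, let $T$ run project 2 until $\sigma_2$ and then project 1 forever. For this strategy $\rho(\Lambda^T)=\sigma_1+\sigma_2$. Dominance then forces $\rho(\Lambda^I)=\sigma_1+\sigma_2$ a.s. When this time is finite, both strategies have occupation measure $\nu_1+\nu_2$ at that time.

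Let $\lambda\preceq\lambda'$ be a coupling of $\Lambda^T$ and $\Lambda^I$. Ordered random variables with the same law are equal a.s. Apply this first to $\rho$, and then to $\lambda_\rho(\eta)1_{\{\rho<\infty\}}$ for a countable determining family of $\eta\in\mathscr H$. We obtain

$$\rho(\lambda)=\rho(\lambda'),\qquad\lambda_\rho=\lambda'_\rho\ \text{ on }\{\rho<\infty\}.$$

Consequently, almost surely, $\lambda'$ belongs to the set

$$C=\{\rho<\infty,\ \lambda_\rho\in B,\ \lambda_{t\wedge\rho}((b,\infty))>0\}$$

whenever $\lambda$ does. This yields

$$\begin{aligned}P[\kappa_2<t\wedge\sigma_2,\,D_B]&\le P[\Lambda^T\in C]\le P[\Lambda^I\in C]\\&\le P[\kappa_1<t\wedge\sigma_1,\,D_B]+P[\kappa_2<t,\ I_2(t)>0].\end{aligned}$$

By (2.1), the event $\{I_2(t)=0\}$ belongs to $\mathscr F(t,0,t,\dots,t)$, so it is independent of $X_2$. The last term is therefore at most $K(b-x)\,t\,P[I_2(t)>0]$.

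Finally, $I$ dominates the strategy that runs only project 1. So $I$ almost surely spends no time below $(x+z)/2$ during some initial interval, and $I_2$ vanishes on that interval. Thus $P[I_2(t)>0]\to0$ as $t\downarrow0$. □

PROOF OF THEOREM 6.1. Since Gittins strategies exist, (ii) implies (i).

*Proof that* (iii) *implies* (ii). If the paths are not monotone, Theorem 5.2 applies. Otherwise cut at multiples of $1/N$; we verify the hypothesis of Lemma 3.2(b).

If the paths are nonincreasing, $\Gamma_N$ runs all pieces that start above any given level before it runs any other piece. So $\hat\Lambda^{T'}\preceq\hat\Lambda^{\Gamma_N}$ on the original probability space.

If $X$ is a subordinator, the increments $\zeta_1,\zeta_2,\dots$ of the successive pieces run by $T'$ are independent, identically distributed and nonnegative. The $m$th piece starts at or below $\max_ix_i+\zeta_1+\dots+\zeta_{m-1}$. This sequence of bounds has the law of the sequence of initial states under $\Gamma_N$.

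*Proof that* (i) *implies* (iii). Assume (i), and suppose that $\Pi((0,\infty))>0$ and that $X$ is not a subordinator. We contradict (6.1) in each of three cases.

*Case 1: $X$ has no downward jumps.* Then $X$ passes through all intermediate levels as it descends, reaches each lower level with positive probability, and immediately goes below its starting point. Take $a=0$, choose $b>0$ with $\Pi((b,\infty))>0$, and let $z=b/2$.

For a single project, let $\sigma=\inf\{s:X(s)<0\}$, and let $U$ be the time spent in $(0,z)$ before $\sigma$. Put

$$F(du)=\mathbf P_z[U\in du,\ \sigma<\infty],\qquad c=\mathbf P_z[\sigma<\infty]>0 .$$

Let $H(u)$ and $H_2(u)$ be the masses that $F$ and $F*F$ give to $(u,\infty)$. We claim that no inequality $H_2\le\text{const}\cdot H$ can hold on $[0,\infty)$.

At the time when the occupation of $(0,z)$ first exceeds $u$, the process is at some $w\in[0,z]$. For every such $w$,

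$$\mathbf P_w[\sigma<\infty]\ge c,\qquad H(v)\ge c\,\mathbf P_w[U>v,\ \sigma<\infty].$$

The second inequality holds because a path from $z$ reaches $w$ by time $\sigma$ with probability at least $c$. The strong Markov property now gives

$$H(u+v)\le c^{-1}\mathbf P_z[U>u]\,H(v)\le c^{-2}H(u)H(v).$$

Note that $F(\{0\})=0$. If $F$ has bounded support, with upper end $u$, then $H(u)=0<H_2(u)$. Otherwise

$$H_2(u)\ge\int_{[0,u]}H(u-v)\,F(dv)\ge c^2H(u)\int_{[0,u]}\frac{F(dv)}{H(v)} .$$

The last integral diverges as $u\to\infty$, since $\int_{(v_0,\infty)}F(dv)/H(v)\ge1$ for every $v_0$. This proves the claim.

Now use (6.1) with $x\in(0,z)$ and $B=\{\nu:\nu((0,z))>u\}$. Project 2 may leave $(0,b)$ before time $t$ by a jump larger than $b$, and then return to $z$. By the compensation formula, the left-hand side of (6.1) is at least $(1+o(1))\,t\,c_1H_2(u)$, where

$$c_1=\int_{(b,\infty)}\mathbf P_{b+y}[X\text{ hits }z]\,\Pi(dy)>0 .$$

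After $\kappa_1$, project 1 must return to $z$ before it can enter $(0,z)$. So for $t<\varepsilon$ the probability on the right-hand side is at most

$$K(b-z)\,t\,\big(H(u-2\varepsilon)+\mathbf P_x[\sigma>\varepsilon]\big).$$

Divide by $t$, let $t\downarrow0$, and then let $x\downarrow0$. Replacing $u$ by $u+2\varepsilon$ and letting $\varepsilon\downarrow0$ gives $c_1H_2\le K(b-z)H$. This contradicts the claim.

In the remaining cases $X$ has downward jumps. We take $x=0$ and fix $j>0$ with $-j\in\operatorname{supp}\Pi$. For $y>0$ put

$$p_\varepsilon(y)=\mathbf P_y\big[\text{for some }s,\ X(s)<-2\varepsilon\text{ and }X\ge2\varepsilon\text{ on }[0,s)\big].$$

This probability increases as $\varepsilon$ decreases. Call $y$ *passable* if it is positive for some $\varepsilon>0$. Every $y\notin j\mathbb N$ is passable: with positive probability, $X$ quickly makes $\lceil y/j\rceil$ jumps of size close to $-j$ and otherwise moves very little.

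*Case 2: the passable points have positive $\Pi$-measure.* Choose $b>0$, a passable $z\in(0,b)$, and $\varepsilon<z/2$ such that

$$c_2=p_\varepsilon(z)\int_{(2b,\infty)}p_\varepsilon(y)\,\Pi(dy)>0 .$$

Take $a=-\varepsilon$, $V=(-\varepsilon,\varepsilon)$ and $B=\{\nu:\nu(V)\le t\}$.

Project 2 may leave $V$ before time $t$ by a jump of size $y>2b$. It then lands within $\varepsilon$ of $y$. From there, with probability at least $p_\varepsilon(y)$, it falls below $a$ without visiting $V$. Project 1 independently does the same with probability at least $p_\varepsilon(z)$. So the left-hand side of (6.1) is at least $(c_2+o(1))t$.

On the other hand, $D_B$ forces project 2 to leave $V$ by time $t$. By independence and (A.6), the probability on the right-hand side is $O(t^2)$, a contradiction.

*Case 3: $\Pi$-almost no $y>0$ is passable.* Then all upward jump sizes lie in $j\mathbb N$. Start $X$ at a point that is not passable. By the Markov property at rational times, it remains in $j\mathbb N$ as long as its running infimum is positive. In particular it stays at its starting point for a positive time, so $X$ is a compound Poisson process.

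Take $a=-1$, $z=j/3$, $b=2j/3$ and

$$B=\{\nu:\nu((b,\infty)\setminus j\mathbb N)=0\}.$$

Consider the event that the first jump of project 2 is upward and occurs before $t$, and that all other jumps of both projects are downward until they fall below $a$. For small $t$, its probability is at least a positive constant times $t$. Up to a null set, it is contained in the event on the left of (6.1).

If the first jump of project 1 is upward, that project lands in $z+j\mathbb N$, and $D_B$ fails. So the event on the right of (6.1) requires project 1 to jump at least twice before $t$. Its probability is $O(t^2)$, again a contradiction. □

PROOF OF THEOREM 7.1. Theorem 5.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

For either project, $r$ and $g$ are of class $C^2$, with $g'<0$ and

$$ar''+br'=\alpha r-\eta,\qquad ag''+bg'=\alpha g .$$

Put $p=-g'/g>0$. Differentiation and (7.1) give

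$$(r/g)'=\mu\,(1/g)',\qquad ap\,\mu'=\alpha\mu-\eta,\qquad\frac{p'}p=p-\frac ba-\frac\alpha{ap}.\tag{A.7}$$

*Proof that* (iii) *implies* (iv). For $w<y$, integrate the first identity in (A.7) and put $e=g(y)/g(w)$. Since $\mu$ is nondecreasing,

$$\mu(w)\le\frac{r(y)-e\,r(w)}{1-e}\le\mu(y).$$

As $\alpha\to\infty$, we have $e\to0$ and $\alpha r\to\eta$ pointwise. By continuity of $\eta$, it follows that $\alpha\mu\to\eta$ pointwise.

Every optimal strategy follows the leader among the Gittins indices [Bank and Küchler (2007)]. The index processes are continuous here. So if the initial indices differ, an optimal strategy engages only the project with the larger index during an initial interval of positive length.

Let $x_1>x_2$. For large $\alpha$ we have $\mu_{1,\alpha}(x_1)>\mu_{2,\alpha}(x_2)$, so the strategy in (iii) begins with project 1 alone. This strategy is optimal at every rate, and therefore $\mu_{1,\alpha}(x_1)\ge\mu_{2,\alpha}(x_2)$ for *all* $\alpha$. Let $x_1\downarrow x_2$, and then exchange the roles of the projects. We obtain $\mu_{1,\alpha}\equiv\mu_{2,\alpha}$ for all $\alpha$.

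*Proof that* (iv) *implies* (i). Let $\alpha$ be either of the two rates, and let $\mu$ be the common index. If $\mu'$ vanished on an interval, (A.7) would make $\eta$ constant there. So $\mu'\ne0$ on a dense set, and the second identity in (A.7) gives $a_1p_{1,\alpha}=a_2p_{2,\alpha}$ everywhere.

Thus $k=a_1/a_2=p_{2,\alpha}/p_{1,\alpha}$ is of class $C^1$. The third identity yields

$$\frac{k'}k=(k-1)\,p_{1,\alpha}+\frac{b_1}{a_1}-\frac{b_2}{a_2}.\tag{A.8}$$

Subtracting this equation at the two rates $\alpha\ne\beta$ gives $(k-1)(p_{1,\alpha}-p_{1,\beta})=0$. By the third identity in (A.7), $p_{1,\alpha}$ and $p_{1,\beta}$ cannot agree on an interval. Hence $k\equiv1$, and (A.8) gives $b_1=b_2$. □

PROOF OF COROLLARY 8.1. In the proof of Theorem 5.2, use the grid $\delta\mathbb Z$ with $\delta=1/N$. Under $\Gamma_N$, let $Y_N(t)$ be the state of the engaged project and $B_N(t)$ the sum of all $d$ states. The process $B_N$ is a concatenation of independent Brownian pieces, so it is a standard Brownian motion.

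Let $m(t)$ be the lowest site from which a piece has been started by time $t$. By induction over pieces, $Y_N(t)\ge m(t)-\delta$, and every idle project is at $m(t)$ or $m(t)-\delta$. Moreover, whenever $m$ takes a new value, all projects are at that value. Uniformly in $t$, therefore,

$$B_N(t)=Y_N(t)+(d-1)m(t)+O(\delta),\qquad\min_{s\le t}B_N(s)=d\,m(t)+O(\delta).$$

Eliminating $m$ gives

$$Y_N(t)=B_N(t)-\Big(1-\frac1d\Big)\min_{s\le t}B_N(s)+O(\delta).$$

Lemma 3.2(b) now identifies the law of $\Lambda^I$ for every Gittins strategy $I$.

By Lévy's theorem, $Y$ has the law of $|B|-L/d$, where $L$ is the local time at zero, normalized so that $|B|-L$ is a Brownian motion. For $c>0$, the time in $[0,1]$ that $|B|-cL$ spends in $(-\infty,0]$ has the $\mathrm{Beta}(\frac12,\frac1{2c})$ law [Petit (1992); Carmona, Petit and Yor (1994)]. Take $c=1/d$. The remaining assertions follow from Brownian scaling and Theorem 5.2. □
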